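# Bandwidth-Uniform Tracking Consensus of Random Strict-Feedback Multi-agent Systems with Intermittent Communications: An Exact Spectral Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for nonlinear multi-agent systems (MASs) under colored noise are usually expressed through the noise variance, which can diverge as the bandwidth grows. This paper determines exactly what must be assumed about the spectrum instead. The followers are smooth strict-feedback systems of order $n\ge2$ that measure their own states continuously. Each is disturbed through $m$ channels by a wide-sense stationary noise, of which only an upper bound $\mu$ on the spectral measure is known. Let $\mu_k=\mu([k,k+1))$. The states and inputs of all such agents can be kept bounded in probability on unit time windows, uniformly over these noises, if and only if $\sum_k\sqrt{\mu_k}/(1+k)<\infty$ and, when $m\ge2$, also $\sum_k\mu_k/(1+k)<\infty$. If the condition holds, one controller that uses no model of the nonlinearities succeeds from every initial state. It also achieves practical tracking consensus on every sample path, for a bounded Lipschitz leader, an undirected graph connected to the leader, bounded outages and any positive minimal duty ratio. If the condition fails, one fixed agent with at most bilinear dynamics defeats every input, even one that knows the future of the noise.

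## I. Introduction

A networked MAS must cope with links that work only part of the time and with random environmental loads. Azarbahram [1] treats both difficulties for uncertain high-order strict-feedback agents. There, a linear virtual system absorbs the outages, and a local neural controller follows it under a wide-sense stationary disturbance. The objective is noise-to-state practical stability in probability (NSpS-P).

Colored noise is adopted in this literature as a more realistic alternative to the Wiener model of stochastic backstepping [2]. Yet the color plays no role in the guarantees. The criteria of [3], [4], on which [1] builds, see the noise only through a moment bound, which in [1] is the integral of the spectrum. Even for a $1/f$ tail, this integral diverges with the bandwidth. Moreover, neural approximations hold on compact sets, which an unbounded noise need not respect. Two questions therefore remain. For which spectra is second-order information enough to control a nonlinear agent, whatever the bandwidth? Does ignorance of the model reduce that set of spectra?

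Several earlier ideas bear on these questions. Funnel control [5] and prescribed performance control [6] dominate unknown nonlinearities and bounded disturbances by singular gains, and the controller below has the cascade structure of [6]. Funnel control of the mean of a Langevin equation is studied in [7]. Scalar equations with singular drift and additive Hölder noise are confined in [8] by a last-exit argument, which is adapted here.

For equations driven by irregular signals, continuity of the integrated signal suffices with one channel [9], whereas oscillations in two channels create a drift along Lie brackets [10]. Rough path theory controls this effect under variation, Hölder or Besov hypotheses [11]–[13]. Series of square roots of spectral masses go back to work on the sample continuity of weakly stationary processes [14]. None of these works gives a necessary and sufficient spectral condition for control.

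This paper answers both questions. Its contributions are as follows.

**(i)** The finite-variance hypothesis is replaced by a condition that is necessary and sufficient for uniform bounds on unit windows, for the class of all smooth strict-feedback agents of a given order $n\ge2$ (Theorem 2). The spectral bound is an arbitrary locally finite measure, and the noise need not be Gaussian.

**(ii)** Whenever the condition holds, one model-free controller works globally for all these agents, with any positive minimal duty ratio and bounded outages (Theorems 1 and 2). Knowing the model and the future noise would not admit a single further spectrum.

**(iii)** When both series converge, the closed loop has a limit as the bandwidth tends to infinity, even if the variance diverges (Theorem 3).

The key estimate, Lemma 3, extends the integrated noise harmonically to a half-plane and applies a form of the classical non-abelian Stokes argument. Bounding an area by a Dirichlet integral is familiar from degree theory [15]. No result of [1] is used in the proofs.

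Section II formulates the problem. Section III contains the design and the proofs. Section IV works out examples, and Section V concludes.

## II. Preliminaries and Problem Formulation

The $N$ followers form an undirected graph with weights $a_{i,j}\ge0$ and Laplacian $\mathcal L$. The leader weights are $b_i\ge0$, and $\mathcal H=\mathcal L+\operatorname{diag}(b_i)$. The norm $\|\cdot\|$ is Euclidean (Frobenius for matrices), and smooth means $C^\infty$. The constant $C$ may change from line to line. For $0\le h\le1$, write
$$\langle k\rangle=1+|k|,\qquad \ell_k(h)=\min\{h,\langle k\rangle^{-1}\}.$$
Set $\iota_m=0$ if $m=1$, and $\iota_m=1$ if $m\ge2$.

*Random dynamics:* A *noise* is a zero-mean, mean-square continuous, wide-sense stationary process $\xi:\mathbb R\to\mathbb R^m$ with continuous paths. Its spectral measure is the finite measure $\mu_\xi$ on $[0,\infty)$ defined by
$$E[\xi(t)^{\rm T}\xi(s)]=\int\cos(\omega(t-s))\,\mu_\xi(d\omega).$$
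An *envelope* is a measure $\mu$ on $[0,\infty)$ with $\mu_k:=\mu([k,k+1))<\infty$ for $k=0,1,\dots$. Its total mass may be infinite. The class $\mathscr N_m(\mu)$ consists of all noises with $\mu_\xi\le\mu$.

**Definition 1.** A closed loop with state $x$, input $u$ and initial data $X_0$ is *uniformly NSpS-P* over a family $\mathscr X$ of noises if, for every $l_0>0$, there are a class-$\mathcal{KL}$ function $r$ and a constant $\bar d$ such that
$$P\Big(\max_{t_0\le t\le t_0+1}\big(\|x(t)\|+|u(t)|\big)\le r(\|X_0\|,t_0)+\bar d\Big)\ge1-l_0$$
for all $X_0$, all $t_0\ge0$ and all $\xi\in\mathscr X$.

Compared with [1], [4], this notion includes the input, covers a window rather than an instant, and does not let the bound depend on the variance.

A *test field* is a compactly supported smooth map $V:\mathbb R^d\to\mathbb R^{d\times m}$, for any $d$. Its columns are $V_a$, with Jacobians $DV_a$. For a continuous signal $\xi$, let $\operatorname{osc}(V;s,t)$ be the supremum of $\|y(t')-y(s')\|$ over $s\le s'\le t'\le t$ and over all solutions of $\dot y=V(y)\xi$.

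**Definition 2.** Let $\varpi$ be continuous and strictly increasing on $[0,1]$, with $\varpi(0)=0$ and $\varpi(h)\ge h$. The family $\mathscr X$ has *flow modulus* $\varpi$ if, for every $l_0>0$, there are finite constants $M(V)$ with the following property. For every $\xi\in\mathscr X$ and $t_0\ge0$, on an event of probability at least $1-l_0$,
$$\operatorname{osc}(V;s,t)\le M(V)\,\varpi(t-s)\tag{1}$$
for all test fields $V$ and all $[s,t]\subset[t_0-1,t_0+1]$ with $t-s\le1$.

**Lemma 1.** For each test field $V$ there is a test field $\tilde V$ with the following property. If $\operatorname{osc}(\tilde V;s,t)\le1$ and $\dot y=\beta+V(y)\xi$ on $[s,t]$, with $\beta$ integrable, then
$$\Big\|y(t)-y(s)-\int_s^t\beta\Big\|\le\operatorname{osc}(\tilde V;s,t)\Big(1+\int_s^t\|\beta\|\Big).$$

*Proof.* On pairs $(y,Q)\in\mathbb R^d\times\mathbb R^{d\times d}$, let $\tilde V$ have columns $(V_a(y),DV_a(y)Q)$, multiplied by a cutoff in $Q$ that equals one for $\|Q-I\|\le1$. Let $\Phi_{\tau,t}$ be the flow of $\dot y=V(y)\xi$.

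A solution for $\tilde V$ that starts at $(v,I)$ at time $\tau\in[s,t]$ stays where the cutoff equals one. At time $t$ it is therefore $(\Phi_{\tau,t}(v),D\Phi_{\tau,t}(v))$. Hence $\|\Phi_{\tau,t}(v)-v\|$ and $\|D\Phi_{\tau,t}(v)-I\|$ are at most $\operatorname{osc}(\tilde V;s,t)$. Differentiating $\tau\mapsto\Phi_{\tau,t}(y(\tau))$ gives Alekseev's formula
$$y(t)=\Phi_{s,t}(y(s))+\int_s^tD\Phi_{\tau,t}(y(\tau))\beta(\tau)\,d\tau,$$
and the estimate follows. ∎

### 1) Problem formulation

As in [1], follower $i$ obeys
$$\dot x_{i,q}=x_{i,q+1}+f_{i,q}(\bar x_{i,q})+g_{i,q}(\bar x_{i,q})^{\rm T}\xi_i,\qquad q=1,\dots,n,\tag{2}$$
where $\bar x_{i,q}=(x_{i,1},\dots,x_{i,q})$, the input is $u_i=x_{i,n+1}$, and the output is $z_i=x_{i,1}$. Here both $f_{i,q}$ and $g_{i,q}$ are unknown smooth functions, with no growth restriction. Each agent measures its own state at all times. The noises of different agents may be dependent.

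**Assumption 1.** The leader signal $z_r$ is bounded and Lipschitz, with $|\dot z_r|\le c_z$. Every follower is joined to the leader by a path, so that $\lambda:=\lambda_{\min}(\mathcal H)>0$.

**Assumption 2.** Communication is ON during $[\tau^{[\kappa]},\tau^{[\kappa,e]})$ and OFF during $[\tau^{[\kappa,e]},\tau^{[\kappa+1]})$, where $\tau^{[0]}=0$ and $\tau^{[\kappa]}\to\infty$. Each OFF interval has length at most $\bar{\mathscr C}$. Each ON interval occupies at least a fraction $\varrho\in(0,1]$ of its cycle.

### 2) Distributed virtual systems

Let $\chi(t)$ be the indicator of the ON mode. Following the two-step architecture of [1], agent $i$ runs a virtual system, which here is scalar:
$$\dot\eta_i=c_0\,\chi(t)\Big[\sum_ja_{i,j}(\eta_j-\eta_i)+b_i(z_r-\eta_i)\Big],\qquad c_0>0.\tag{3}$$
With $\eta=(\eta_1,\dots,\eta_N)$, the initial data of agent $i$ are $X_0=(x_i(0),\eta(0))$.

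## III. Design and Analysis

Let $\varsigma=\eta-z_r\mathbf 1_N$.

**Lemma 2.** Under Assumptions 1 and 2,
$$\|\varsigma(t)\|_\infty\le\sqrt N\exp\big(-c_0\lambda\varrho(t-\bar{\mathscr C})\big)\|\varsigma(0)\|_\infty+\varepsilon^{[e]},\qquad \varepsilon^{[e]}=c_z\Big(\bar{\mathscr C}+\frac{1+\frac12\ln N}{c_0\lambda\varrho}\Big).$$

*Proof.* The error obeys $\dot\varsigma=-c_0\chi\mathcal H\varsigma-\dot z_r\mathbf 1_N$. The cycle containing $s$ has OFF time at most $\bar{\mathscr C}$. Every initial segment of a later cycle has ON fraction at least $\varrho$. Hence $\int_s^t\chi\ge\varrho(t-s-\bar{\mathscr C})$.

For $v\ge0$, the matrix $\exp(-v\mathcal H)$ is substochastic and has spectral norm $\exp(-\lambda v)$. Its induced $\infty$-norm is thus at most $\min\{1,\sqrt N\exp(-\lambda v)\}$. Variation of constants gives the stated transient and bounds the forced response by
$$c_z\int_0^\infty\min\big\{1,\sqrt N\exp(-c_0\lambda\varrho(v-\bar{\mathscr C}))\big\}\,dv=\varepsilon^{[e]}.\qquad∎$$

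The local controller is designed next. A *barrier* for $\varpi$ is a smooth, odd, increasing bijection $\phi:(-1,1)\to\mathbb R$ such that
$$\varpi\big(1/\phi(e)\big)=o(1-e)\qquad\text{as }e\uparrow1.\tag{4}$$
Barriers exist, since it suffices that $\phi(e)\ge1/\varpi^{-1}((1-e)^2)$ near $1$. Fix $\varepsilon\in(0,1]$ and put
$$\pi_{i,1}=\eta_i+(x_{i,1}(0)-\eta_i(0))\exp(-t),\qquad \pi_{i,q}=x_{i,q}(0)\exp(-t)\quad(2\le q\le n).$$
With $e_{i,0}=0$, the errors and the input are
$$e_{i,q}=\frac{x_{i,q}-\pi_{i,q}+\phi(e_{i,q-1})}{\varepsilon}\quad(1\le q\le n),\qquad u_i=-\phi(e_{i,n}).\tag{5}$$

**Theorem 1.** Let Assumptions 1 and 2 hold, let $\mathscr X$ have flow modulus $\varpi$, and let $\phi$ be a barrier for $\varpi$. For all smooth $f_{i,q},g_{i,q}$, the network (2), (3), (5) has the following properties.

1. For all initial data and every continuous noise path, there is a unique global solution, and
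$$|z_i(t)-\pi_{i,1}(t)|\le\varepsilon\ \ (t\ge0),\qquad \limsup_{t\to\infty}|z_i(t)-z_r(t)|\le\varepsilon+\varepsilon^{[e]}.\tag{6}$$
2. Every agent is uniformly NSpS-P over $\mathscr X$.

*Proof.* Drop the index $i$, write $\pi=(\pi_1,\dots,\pi_n)$, and set $\pi_{n+1}=e_{n+1}=0$. Then
$$x_q=\pi_q+\varepsilon e_q-\phi(e_{q-1}),\qquad q=1,\dots,n+1.\tag{7}$$
On the open set where all $|e_q|<1$, the closed loop is continuous in $t$ and smooth in $x$. All $e_q$ start at zero. Hence there is a unique maximal solution in this set, on an interval $[0,t^*)$.

Differentiating (7) gives $\dot e_q=\beta_q+G_q\xi$ almost everywhere, where $\beta_0=0$, $G_0=0$ and
$$\begin{aligned}\varepsilon\beta_q&=-\phi(e_q)+\varepsilon e_{q+1}+\pi_{q+1}-\dot\pi_q+f_q+\phi'(e_{q-1})\beta_{q-1},\\ \varepsilon G_q&=g_q^{\rm T}+\phi'(e_{q-1})G_{q-1}.\end{aligned}\tag{8}$$
By (7), $G_q$ is a smooth function of $(\pi,e_1,\dots,e_q)$ on $\mathbb R^n\times(-1,1)^{q-1}\times\mathbb R$. In particular, it has no singularity at $e_q=\pm1$.

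*Step 1: confinement.* Fix $t_0\ge0$ and put
$$J_q=[t_0-1+q/n,\ t_0+1]\cap[0,t^*),\qquad q=0,\dots,n.$$
Suppose that the noise path satisfies (1), and that $\|\pi\|+\|\dot\pi\|\le R$ almost everywhere on $J_0$. The claim is that
$$|e_q|\le1-d_q\quad\text{on }J_q,\qquad q=1,\dots,n,\tag{9}$$
where $d_q>0$ depends only on $R$, $M(\cdot)$, $\varpi$, the agent and the controller. All constants in this step depend only on these data.

Assume (9) for the indices below $q$. On $J_{q-1}$, the vector $y=(\pi,e_1,\dots,e_q)$ then stays in a fixed compact subset of the domain of $G_q$. After a cutoff outside this subset, $\dot y=\beta+V(y)\xi$ for a fixed test field $V$. By (8), every component of $\beta$ is bounded, apart from the term $-\phi(e_q)/\varepsilon$ in the last one.

Apply Lemma 1, (1) and $h\le\varpi(h)$. They give constants $M_1$ and $\delta\in(0,1/n]$, with $M_1\varpi(\delta)\le\frac12$, such that
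$$\Big|e_q(t)-e_q(s)+\frac1\varepsilon\int_s^t\phi(e_q)\Big|\le M_1\varpi(t-s)\Big(1+\frac1\varepsilon\int_s^t|\phi(e_q)|\Big)\tag{10}$$
whenever $[s,t]\subset J_{q-1}$ and $t-s\le\delta$. By (4), one can choose $d\in(0,\frac14)$ such that $\Lambda:=\phi(1-2d)$ satisfies
$$2/\Lambda<\delta,\qquad M_1\varpi(1/\Lambda)<d.\tag{11}$$

Suppose that $e_q(t)>1-d$ for some $t\in J_q$. Let $s$ be the smallest time in $[\max\{0,t-\delta\},t]$ such that $e_q\ge1-2d$ on $[s,t]$. Then $[s,t]\subset J_{q-1}$, and (10) yields
$$e_q(t)-e_q(s)\le M_1\varpi(t-s)-\tfrac12\Lambda(t-s).\tag{12}$$
The left side exceeds $-\frac12$, so $t-s<2/\Lambda<\delta$. Also $s>0$, because $e_q(0)=0$. Minimality of $s$ therefore forces $e_q(s)=1-2d$.

The left side of (12) now exceeds $d$. This gives first $t-s\le1/\Lambda$, and then $d<M_1\varpi(1/\Lambda)$, contradicting (11). The case $e_q(t)<-1+d$ is symmetric. Thus (9) holds with $d_q=d$.

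*Step 2: global existence.* Every continuous path satisfies (1) with $M(V)=\sup\|V\|\cdot\max_{|t-t_0|\le1}\|\xi(t)\|$. If $t^*<\infty$, apply Step 1 with $t_0=\max\{0,t^*-1\}$. The solution then remains in a compact subset of its domain up to $t^*$, contradicting maximality. Hence $t^*=\infty$, and (6) follows from $|e_1|<1$ and Lemma 2.

*Step 3: the uniform bound.* Given $l_0$, take $M(\cdot)$ from Definition 2. By (7) and (9), with probability at least $1-l_0$,
$$\|x\|+|u|\le\Gamma(R)\quad\text{on }[t_0,t_0+1],$$
where $\Gamma$ is independent of $\xi\in\mathscr X$ and $t_0$. A bound for one value of $R$ also serves for smaller values, so $\Gamma$ may be taken continuous and strictly increasing.

By Lemma 2 and (3), one may use $R=R_0+C\|X_0\|\exp(-\gamma_0t_0)$, with a constant $R_0$ and $\gamma_0=\min\{1,c_0\lambda\varrho\}$. Definition 1 then holds with $\bar d=\Gamma(R_0)$ and $r=\Gamma(R)-\Gamma(R_0)$. ∎

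It remains to obtain a flow modulus from the spectrum. Fix a smooth real function $\vartheta$ that is supported in $(-2,2)$ and equals one on $[-1,1]$. For a continuous signal $\xi$ and a window center $t_0$, define
$$\hat\xi_k=\frac1{2\pi}\int\vartheta(t-t_0)\xi(t)\exp(-\mathrm ikt)\,dt,\qquad \mathcal E_p(h)=\sum_{k\in\mathbb Z}\ell_k(h)\|\hat\xi_k\|^p\quad(p=1,2).$$
Put $\mathcal E=\mathcal E_1+\iota_m\mathcal E_2$. These functions are nondecreasing in $h$.

**Lemma 3.** For every test field $V$ there is a constant $C_V$ such that
$$\operatorname{osc}(V;s,t)\le C_V\,\mathcal E(t-s)$$
for every continuous $\xi$ and all $[s,t]\subset[t_0-1,t_0+1]$ with $t-s\le1$.

*Proof.* Put $h=t-s>0$. By monotonicity, it suffices to bound $\|y(t)-y(s)\|$ for one solution $y$. No solution moves farther than the diameter of the support of $V$, so assume $\mathcal E_1(h)\le1$. For $v>0$, define the smooth $\mathbb R^m$-valued function
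$$w(\tau,v)=\hat\xi_0\tau+\sum_{k\ne0}\frac{\hat\xi_k}{\mathrm ik}\exp(\mathrm ik\tau-|k|v).$$
Its derivative $w_\tau(\cdot,v)$ is the Poisson integral of the $2\pi$-periodization of $\vartheta(\cdot-t_0)\xi$. It therefore tends to $\xi$ uniformly on $[s,t]$ as $v\downarrow0$.

Both $\|w_\tau\|$ and $\|w_v\|$ are at most $\sum_k\|\hat\xi_k\|\exp(-|k|v)$. Moreover,
$$h\exp(-|k|h)\le\int_0^h\exp(-|k|v)\,dv\le2\ell_k(h).$$
Consequently,
$$\int_0^h\|w_v(\tau,v)\|\,dv\le2\mathcal E_1(h),\qquad\int_s^t\|w_\tau(\tau,h)\|\,d\tau\le2\mathcal E_1(h).\tag{13}$$
The Cauchy–Schwarz inequality and Parseval's identity in $\tau$ give
$$\int_s^t\!\!\int_0^h\|w_\tau\|\,\|w_v\|\,dv\,d\tau\le4\pi\,\mathcal E_2(h).\tag{14}$$

Fix $v_0\in(0,h)$ and define a smooth map $Z$ on $[s,t]\times[v_0,h]$ as follows. Along the bottom edge, solve $Z_\tau=V(Z)w_\tau$ with $Z(s,v_0)=y(s)$. From each point of this edge, solve $Z_v=V(Z)w_v$ upward.

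The defect $\Delta=Z_\tau-V(Z)w_\tau$ vanishes on the bottom edge. When it is differentiated in $v$, the mixed derivatives of $w$ cancel, leaving
$$\Delta_v=\sum_aDV_a(Z)\,\Delta\,w^a_v+\sum_{a,a'}\big(DV_aV_{a'}-DV_{a'}V_a\big)(Z)\,w^a_vw^{a'}_\tau.$$
The double sum is zero if $m=1$. By Gronwall's inequality and (13),
$$\|\Delta(\tau,h)\|\le C\iota_m\int_0^h\|w_\tau\|\,\|w_v\|\,dv.$$

Now join the two bottom corners through the other three edges. By (13), $Z$ moves by at most $C\mathcal E_1(h)$ along each vertical edge. Along the top edge, $Z_\tau=V(Z)w_\tau+\Delta$, so (13) and (14) bound its displacement by $C\mathcal E(h)$. Hence $\|Z(t,v_0)-y(s)\|\le C\mathcal E(h)$, with $C$ depending only on $V$. Finally, $Z(t,v_0)\to y(t)$ as $v_0\downarrow0$, by continuous dependence. ∎

**Lemma 4.** There is a constant $C$, depending only on $\vartheta$, such that for every envelope $\mu$, every $\xi\in\mathscr N_m(\mu)$ and every $t_0$,
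$$E\,\mathcal E_p(h)\le C\sum_{k\ge0}\ell_k(h)\,\mu_k^{p/2},\qquad p=1,2.$$

*Proof.* The Fourier transform $\hat\vartheta$ decays faster than any power. Therefore
$$E\|\hat\xi_k\|^2=\frac1{8\pi^2}\int\big(|\hat\vartheta(k-\omega)|^2+|\hat\vartheta(k+\omega)|^2\big)\mu_\xi(d\omega)\le C\sum_{l\ge0}\frac{\mu_l}{\langle|k|-l\rangle^{6}}.$$
Taking square roots gives $E\|\hat\xi_k\|\le C\sum_l\sqrt{\mu_l}\,\langle|k|-l\rangle^{-3}$. Since $\langle l\rangle\le\langle k\rangle\langle|k|-l\rangle$, one has $\ell_k(h)\le\langle|k|-l\rangle\ell_l(h)$. Multiplying and summing over $k$ proves both bounds. ∎

For the converse, consider the following instance of (2), with $x_{n+1}=u$:
$$\dot x_1=x_2+\xi^1,\qquad\dot x_2=x_3+x_1\xi^2,\qquad\dot x_q=x_{q+1}\ \ (3\le q\le n),\qquad x(0)=0.\tag{15}$$
Superscripts on $\xi$ denote channels, and the term $x_1\xi^2$ is omitted if $m=1$. Put
$$\mathcal J=\max_{0\le t\le1}\|x(t)\|+\int_0^1|u|\,dt.$$
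The main result can now be stated.

**Theorem 2.** Let $n\ge2$, let Assumptions 1 and 2 hold, and let $\mu$ be an envelope. The following statements are equivalent.

**(a)** The envelope satisfies
$$\boxed{\ \sum_{k\ge0}\frac{\sqrt{\mu_k}+\iota_m\,\mu_k}{1+k}<\infty.\ }\tag{16}$$

**(b)** There is a function $\phi$, depending only on $\mu$ and $\iota_m$, for which the controller (3), (5) has both properties of Theorem 1 with $\mathscr X=\mathscr N_m(\mu)$, for all smooth $f_{i,q},g_{i,q}$.

**(c)** To every $\xi\in\mathscr N_m(\mu)$ one can assign a random input $u\in L^1[0,1]$ for (15), not necessarily causal, such that
$$\lim_{L\to\infty}\ \sup_{\xi\in\mathscr N_m(\mu)}P(\mathcal J>L)=0.$$

*Proof.* **(a) ⇒ (b).** Define
$$\varpi(h)=\Big(h+\sum_{k\ge0}\ell_k(h)\big(\sqrt{\mu_k}+\iota_m\mu_k\big)\Big)^{1/2}.\tag{17}$$
By (16) and dominated convergence, $\varpi$ has the properties listed at the start of Definition 2. Lemma 4 gives $E\,\mathcal E(h)\le C\varpi(h)^2$.

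Choose $h_j$ with $\varpi(h_j)=2^{-j}\varpi(1)$, and put
$$\Xi=\sum_{j\ge0}\frac{\mathcal E(h_j)}{\varpi(h_{j+1})}.$$
Then $E\,\Xi\le4C\varpi(1)$. For $h_{j+1}<h\le h_j$,
$$\mathcal E(h)\le\mathcal E(h_j)\le\Xi\,\varpi(h_{j+1})\le\Xi\,\varpi(h).$$
By Lemma 3 and Markov's inequality, (1) holds with probability at least $1-l_0$ for $M(V)=4CC_V\varpi(1)/l_0$. Thus $\mathscr N_m(\mu)$ has flow modulus $\varpi$, and Theorem 1 applies with any barrier for $\varpi$.

**(b) ⇒ (c).** Apply (b) to the agent (15), and take $t_0=0$ in Definition 1.

**(c) ⇒ (a).** Suppose that (16) fails. The noises constructed below have frequency components that are uncorrelated but have aligned phases.

Let $\Theta$ be uniform on $[0,2\pi]$. Independently of $\Theta$, let $\Omega_k$ have law $\mu|_{[k,k+1)}/\mu_k$, with $\Omega_k=k$ if $\mu_k=0$. Note that $k\le\Omega_k\le2k$ for $k\ge1$. Given $K$ and amplitudes $0\le\alpha_k\le\sqrt{\mu_k}$, put $\psi_k(t)=\Omega_kt-k\Theta$ and
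$$\xi^1=\sum_{k=1}^K\alpha_k\sin\psi_k,\qquad\xi^2=\sum_{k=1}^K\alpha_k\cos\psi_k.$$
Any further channels are zero, and $\xi^2$ is omitted if $m=1$.

Averaging over $\Theta$ removes the means and all products of terms with different indices. Index $k$ contributes $\frac12\alpha_k^2E\cos(\Omega_k(t-s))$ to each autocorrelation, and $\frac12\alpha_k^2E\sin(\Omega_k(t-s))$ to $E[\xi^1(t)\xi^2(s)]$. Thus $\xi$ is wide-sense stationary, and each of the two channels has spectral measure at most $\mu/2$. Hence $\xi\in\mathscr N_m(\mu)$. The channels have the primitives
$$Y_1=-\sum_{k=1}^K\frac{\alpha_k}{\Omega_k}\cos\psi_k,\qquad Y_2=\sum_{k=1}^K\frac{\alpha_k}{\Omega_k}\sin\psi_k.$$

*Case 1: $\sum_{k\ge1}\sqrt{\mu_k}/k=\infty$.* Then $S_K:=\sum_{k=1}^K\min\{\sqrt{\mu_k}/k,1\}\to\infty$. Once $S_K\ge1$, take $\alpha_k=S_K^{-1/2}\min\{\sqrt{\mu_k},k\}$. This gives
$$\sum_{k=1}^K\frac{\alpha_k}k=\sqrt{S_K},\qquad\sum_{k=1}^K\frac{\alpha_k^2}{k^2}\le1.$$
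Hence $E\,Y_1(0)^2\le\frac12$, and $P(|Y_1(0)|>3)\le\frac1{18}$.

On the event $\Theta\le1$, every phase $\psi_k(\Theta)=(\Omega_k-k)\Theta$ lies in $[0,1]$. Each cosine then exceeds $\frac12$, so $|Y_1(\Theta)|\ge\frac14\sqrt{S_K}$. The first equation of (15) gives $|Y_1(t)-Y_1(0)|\le2\mathcal J$ on $[0,1]$. Therefore, for every input,
$$P\big(2\mathcal J\ge\tfrac14\sqrt{S_K}-3\big)\ge\frac1{2\pi}-\frac1{18}>\frac1{10}.$$
Letting $K\to\infty$ contradicts (c).

*Case 2: $\bar Y:=\sum_{k\ge1}\sqrt{\mu_k}/k<\infty$.* Then $m\ge2$ and $S_K:=\sum_{k=1}^K\mu_k/k\to\infty$. Take $\alpha_k=\sqrt{\mu_k}$, so that $|Y_1|,|Y_2|\le\bar Y$. Consider the weighted area
$$\mathcal I=-\int_0^1t(1-t)Y_1\xi^2\,dt=\sum_{k,l=1}^K\frac{\alpha_k\alpha_l}{\Omega_k}\int_0^1t(1-t)\cos\psi_k\cos\psi_l\,dt.$$
Averaging over $\Theta$ gives
$$E\,\mathcal I=\frac1{12}\sum_{k=1}^K\mu_k\,E[\Omega_k^{-1}]\ge\frac{S_K}{24}.$$

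The product $\cos\psi_k\cos\psi_l$ has frequencies $\Omega_k\pm\Omega_l$, whose moduli are at least $|k-l|-1$. Each integral in the double sum is thus at most $C\langle k-l\rangle^{-2}$ in modulus, by two integrations by parts when $|k-l|\ge2$. Since $l/k\le\langle k-l\rangle$, every sample path satisfies
$$|\mathcal I|\le C\sum_{k,l=1}^K\frac{\alpha_k}{\sqrt k}\,\frac{\alpha_l}{\sqrt l}\,\langle k-l\rangle^{-3/2}\le C_1S_K.$$
Here $C_1$ is an absolute constant, because the kernel is summable. Comparing this bound with the mean yields, for $S_K>0$,
$$P(\mathcal I>S_K/48)\ge\frac1{48C_1}.\tag{18}$$

On the other hand, (15) gives $x_1=Y_1+v$ with $v(t)=-Y_1(0)+\int_0^tx_2$. Consequently,
$$\int_0^tY_1\xi^2=x_2(t)-\int_0^tx_3-\big[vY_2\big]_0^t+\int_0^tx_2Y_2.$$
For $t\le1$ one has $|v|\le\bar Y+\mathcal J$, so the right side is at most $(2+3\bar Y)\mathcal J+2\bar Y^2$ in modulus. One integration by parts in the definition of $\mathcal I$ now gives
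$$|\mathcal I|\le(2+3\bar Y)\mathcal J+2\bar Y^2.$$
Together with (18), this contradicts (c) as $K\to\infty$. ∎

**Remark 1.** For $n\ge3$, the necessity proof never uses the input term in $\mathcal J$. If (16) fails, even unlimited control effort cannot keep $\max_{[0,1]}\|x\|$ uniformly bounded in probability for the agent (15).

An ideal noise of infinite variance has no values at individual times. It can, however, be passed through filters with frequency responses $\Psi_\nu$ of growing bandwidth. The last result shows that the closed loop converges under this procedure.

**Theorem 3.** Let Assumptions 1 and 2 hold, let $\sum_k(\sqrt{\mu_k}+\mu_k)/(1+k)<\infty$, and let $\phi$ be a barrier for (17). Let $\Psi_\nu$ be measurable functions with $|\Psi_\nu|\le1$ and $\Psi_\nu\to1$ pointwise. Suppose that
$$\xi^{[\nu]}\in\mathscr N_m(\mu),\qquad\xi^{[\nu]}-\xi^{[\nu']}\in\mathscr N_m\big(|\Psi_\nu-\Psi_{\nu'}|^2\mu\big).$$
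Then, for fixed initial data, the state and input of an agent driven by $\xi^{[\nu]}$ converge in probability, uniformly on bounded intervals. The limit satisfies (6) almost surely.

*Proof.* Fix an integer $T\ge1$ and $l_0>0$. Let $y$ and $y'$ be the vectors $(\pi,e_1,\dots,e_n)$ produced by $\xi=\xi^{[\nu]}$ and $\xi'=\xi^{[\nu']}$.

Apply (9) on finitely many windows. Outside an event of probability at most $l_0$, both vectors stay during $[0,T]$ in a compact box in $\mathbb R^n\times(-1,1)^n$ that is independent of $\nu,\nu'$. On this box, (8) takes the form $\dot y=F(t,y)+V(y)\xi$. Here $V$ is a test field, and $F$ is bounded and Lipschitz in $y$, uniformly in $t$. Write $V_a(y')-V_a(y)=U_a(y,y')(y'-y)$ with $U_a$ smooth.

Fix $\epsilon>0$ and $s\in[0,T]$, and put
$$\zeta=\frac{\xi'-\xi}{\epsilon},\qquad\sigma=\epsilon+\|y'(s)-y(s)\|,\qquad \tilde y=\frac{y'-y}{\sigma},\qquad\theta=\frac\epsilon\sigma\le1.$$
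Then $\|\tilde y(s)\|<1$ and
$$\dot{\tilde y}=\frac{F(t,y')-F(t,y)}\sigma+\sum_aU_a(y,y')\,\tilde y\,\xi^a+\theta V(y')\zeta.$$
As long as $\|\tilde y\|\le2$, the vector $(y,y',\tilde y,\theta)$ solves an equation of the type in Lemma 1, driven by the joint signal $(\xi,\xi',\zeta)$. Its test field and the bound on its drift are independent of $s,\epsilon,\nu,\nu'$.

Lemmas 1 and 3 therefore give $\delta_0\in(0,1]$, also independent of these quantities, with the following property. Suppose that $\delta\le\delta_0$, and that the joint signal has $\mathcal E(\delta)\le\delta_0$ on the windows centered at $0,\dots,T$. Then $\|\tilde y\|<2$ on $[s,\min\{s+\delta,T\}]$, for every $s$. Thus $\epsilon+\|y'-y\|$ at most triples in time $\delta$, and
$$\max_{[0,T]}\|y'-y\|\le3^{\lceil T/\delta\rceil}\epsilon.\tag{19}$$

The function $\mathcal E$ of the joint signal is at most the sum of $\mathcal E_1+\mathcal E_2$ over its three parts. By Lemma 4, the expected contributions of $\xi$ and $\xi'$ tend to zero with $\delta$, uniformly in $\nu,\nu'$. For fixed $\epsilon$, the expected contribution of $\zeta$ tends to zero as $\nu,\nu'\to\infty$, by dominated convergence.

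Hence $\delta$ can be chosen independently of $\epsilon$ so that (19) has probability at least $1-2l_0$ for all large $\nu,\nu'$. The state and input are Lipschitz functions of $y$ on the box. Since $\epsilon$ and $l_0$ are arbitrary, they are Cauchy in probability in the uniform norm on $[0,T]$. The first bound in (6) passes to the limit, and it implies the second by Lemma 2. ∎

Two such filter sequences applied to the same ideal noise can be interlaced. The limit is therefore independent of the filters.

## IV. Illustrative Examples

All examples are evaluated analytically.

*1) Flicker noise.* The envelope $\mu(d\omega)=d\omega/(1+\omega)$ has infinite mass, so variance-based bounds are not uniform over its class. Here $\mu_k\le1/(1+k)$. Thus (16) holds for every $m$, and (17) gives $\varpi(h)\le Ch^{1/4}$. An admissible barrier is
$$\phi(e)=\frac{e}{(1-e^2)^5}.\tag{20}$$
Theorem 3 also applies.

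*2) The boundary between colored and white.* For $\mu(d\omega)=(\ln(2+\omega))^{-b}\,d\omega$, condition (16) holds exactly when $b>2$. In particular, a flat bound on the spectral density is not sufficient.

*3) The number of channels.* Place spectral lines of power $2^j$ at the frequencies $2^j$, $j\ge1$. Then (16) holds for $m=1$ and fails for $m\ge2$. With powers $2^j/j^2$, it holds for every $m$.

*4) Gaussian noise.* Knowledge of the distribution can take Theorem 1 beyond (16). Let $W$ consist of independent fractional Brownian motions with Hurst index $H\in(\frac14,\frac12]$. Let $\mathscr X$ consist of the derivatives of all convolutions of $W$ with smooth, compactly supported probability densities. For $H=\frac12$, these are smoothed white noises of arbitrary bandwidth.

The Cameron–Martin paths of $W$ satisfy
$$\|\psi\|_{q\text{-var};[s,t]}\le C(t-s)^H\|\psi\|_{\rm CM},\qquad 1/q=H+\tfrac12$$
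[12, Remark 2.8]. Convolution preserves this inequality and its constant, by Minkowski's inequality. By [12, Theorem 2.7], the inequality bounds the moments of the $\gamma$-Hölder rough path norm $\mathcal R$ for $\frac14<\gamma<H$, uniformly over $\mathscr X$ and over the windows. By [11, Theorem 10.14], with $h=t-s$,
$$\operatorname{osc}(V;s,t)\le C_{V,\gamma}\max\{\mathcal Rh^\gamma,\mathcal R^{1/\gamma}h\}.$$
Thus $\mathscr X$ has flow modulus $h^{1/4}$, and the same barrier (20) works.

*5) The network of [1].* That example has $N=4$, $\lambda=0.1981$ and $z_r=\sin(0.5t)$, so one can take $c_z=0.5$. Its schedule satisfies Assumption 2 with $\bar{\mathscr C}=0.24$ and $\varrho=0.89$. With $c_0=100$, $\varepsilon=0.01$ and the barrier (20), the bound (6) gives
$$\limsup_{t\to\infty}|z_i-z_r|<0.18$$
for every continuous noise path and every initial state.

## V. Conclusion

For smooth strict-feedback agents of order at least two, condition (16) describes exactly when a bound on the noise spectrum suffices for uniform control on unit time windows. Its first series prevents different frequencies from aligning into a large pulse. Its second series prevents two channels from generating an unbounded bracket drift. When the condition holds, a model-free controller achieves practical tracking consensus under bounded outages and any positive minimal duty ratio.

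The controller requires continuous, exact local measurements and unsaturated inputs. The necessity statement concerns the whole class of agents and bounds over windows. A particular agent, or a noise with a known distribution, may admit a larger set of spectra.
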